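# Partial Credit in GRPO: A Short Proof via the Harmonic Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Policy Optimization (SPO) modifies Group Relative Policy Optimization (GRPO) by giving partial credit to incorrect responses. The main theorem of Chen et al. (2025) states that, in a two-step model, both methods converge, SPO learns the first step faster, and SPO eventually has the higher probability of a fully correct response. The journal version (Chen et al., 2026) extends the last claim to every iteration. We give a short, self-contained proof of this stronger form for every step size in $(0,1]$. The idea is to track the harmonic mean of the two step probabilities instead of their product. The proof then consists of one lemma and one induction, and the only estimate of the exponential it uses is $e^x\ge 1+x$.

## 1. Introduction

GRPO (Shao et al., 2024) trains a language model by sampling a group of responses and comparing their rewards. When rewards are binary, a group with no correct response produces no update. Chen et al. (2025) proposed SPO, which scores an incorrect response by how far its reasoning gets before the first error. Their journal version (Chen et al., 2026) calls the method Stepwise Guided Policy Optimization (SGPO).

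They support the method with a theorem about a model with two reasoning steps. Its difficult part concerns the probability that both steps are correct. From a given policy, partial credit speeds up the first step but slows down the second, and the two effects nearly cancel close to the optimum. The proof must show that the gain outweighs the loss, even after the error of a finite step is taken into account.

**Contribution.** We show that a few lines of algebra settle this balance.

1. We prove that the harmonic mean of the two SPO probabilities advances faster than a GRPO iterate started at the same value. A single sum of two squares bounds the first-order gain from below and the finite-step error from above.
2. We deduce all three parts of the theorem from one comparison argument, for every iteration and every step size $\eta\in(0,1]$. No lemma from earlier work is assumed.

**Related works.** The closest works are Chen et al. (2025; 2026), and we know of no other proof of their theorem. The model and its update rules are theirs. So is the plan of reducing GRPO to an increasing scalar map and comparing one SPO step with that map at a mean of the two probabilities. They use the geometric mean. What is new here is the choice of the harmonic mean and the proof of the resulting inequality. Appendix B compares the arguments in more detail.

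## 2. Preliminaries and Technical Background

We recall the stylized model of Chen et al. (2025) and write its dynamics in terms of odds.

**Model and rewards.** A response has two steps, each taking a value in $\{1,2\}$, and action 2 is the correct one. A softmax policy gets the first step right with probability $p$. Given a correct first step, it gets the second right with probability $q$. The responses $(1,1)$, $(2,1)$, $(2,2)$ thus have probabilities $1-p$, $p(1-q)$, $pq$, and $(1,2)$ is excluded. Their rewards are $0,0,1$ under GRPO and $0,\frac12,1$ under SPO.

**Dynamics.** Both methods take expected gradient steps of size $\eta$ with groups of two, without clipping or importance sampling. Let $\omega(x)=1/x-1$ denote the odds against an event of probability $x$. This is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. One step $(p,q)\mapsto(p^+,q^+)$ is given by

$$
\text{SPO:}\qquad \omega(p^+)=\omega(p)\,e^{-\eta p(1-p)},\qquad \omega(q^+)=\omega(q)\,e^{-\eta p^2q(1-q)}, \tag{1}
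$$

$$
\text{GRPO:}\qquad \omega(p^+)=\omega(p)\,e^{-\eta pq(1-p)},\qquad \omega(q^+)=\omega(q)\,e^{-\eta pq(1-q)}. \tag{2}
$$

For $\eta=1$, these are Equations (3)–(4) of Chen et al. (2025). We rederive them in Appendix C.1.

**Remark 2.1.** Every update multiplies the odds by a number in $(0,1)$. Hence all the probabilities stay in $(0,1)$ and increase.

## 3. Main Results

We first describe the comparison behind the proof and then state the theorem.

### 3.1. Comparison via the harmonic mean

Equation (2) is symmetric in $p$ and $q$. It therefore sends $(z,z)$ to $(T(z),T(z))$, where

$$
\omega(T(z))=\omega(z)\,e^{-\eta z^2(1-z)}. \tag{3}
$$

To compare SPO with $T$, we summarize $(p,q)$ by the harmonic mean $\mathrm{HM}(p,q)=2pq/(p+q)$. This mean fits the updates because it averages the odds:

$$
2\,\omega(\mathrm{HM}(p,q))=\omega(p)+\omega(q). \tag{4}
$$

Lemma C.1 shows that, for $q\ge\frac12$ and $\eta\in(0,1]$, an SPO step satisfies $\mathrm{HM}(p^+,q^+)>T(\mathrm{HM}(p,q))$. This also controls the success probability, since $pq\ge\mathrm{HM}(p,q)^2$.

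### 3.2. Theory on the stylized model

**Theorem 3.1.** *Let $\eta\in(0,1]$, and run (1) and (2) from $p=q=\frac12$. Then:*

*(i) the four sequences $p^{(k)}_{\rm SPO}$, $q^{(k)}_{\rm SPO}$, $p^{(k)}_{\rm GRPO}$, $q^{(k)}_{\rm GRPO}$ converge to $1$;*

*(ii) $p^{(k)}_{\rm SPO}>p^{(k)}_{\rm GRPO}$ for every $k\ge1$;*

*(iii) $p^{(k)}_{\rm SPO}\,q^{(k)}_{\rm SPO}>p^{(k)}_{\rm GRPO}\,q^{(k)}_{\rm GRPO}$ for every $k\ge1$.*

**Remark 3.2 (Strength of the statement).** The case $\eta=1$ is the theorem of Chen et al. (2026). It contains Theorem 3.2 of Chen et al. (2025), which asserts (iii) only when $q^{(k)}_{\rm SPO}>\frac{31}{32}$. Both papers say in a footnote that sufficiently small step sizes also work, and Theorem 3.1 covers that claim as well.

**Remark 3.3 (Technical novelty).** With the geometric mean, the one-step inequality compares products of terms of the form $1+ce^{-x}$. With the harmonic mean, it compares a weighted average of two exponentials with a third. Dividing by the third leaves only differences of exponents, and for these the tangent-line bound $e^x\ge1+x$ is accurate enough.

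## 4. Conclusion

In the two-step model, the first-step probability of SPO and the harmonic mean of its two probabilities both outrun the scalar recursion that governs GRPO. This fact gives both comparisons and the convergence of SPO. A natural next question is whether averaging the odds also helps for longer reasoning chains.

## A. Limitations

**Scope of the model.** Like the original theorem, Theorem 3.1 concerns expected updates with two steps, two actions and groups of two. It makes no claim about sampled gradients or noisy judges.

**Step size.** We have not optimized the range of $\eta$, but some upper bound is necessary. With $t=e^{-\eta/16}$, part (iii) at $k=1$ reads $(1+t^4)(1+t)<(1+t^2)^2$, or equivalently $1+t^4<2t$. This fails for $\eta\ge16\log2$.

## B. Further Related Works

**The workshop proof.** Chen et al. (2025) prove their one-step inequality by fifth-order expansions of the reciprocal, the exponential and the square root, in the region $\frac{31}{32}<q<p<1$. Their induction for (iii) starts at $k=1$, which lies outside this region, so as written it needs a further argument for the intervening iterations.

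**The journal proof.** Chen et al. (2026) apply a geometric-mean inequality at every $k\ge1$. Besides that inequality, their argument uses three monotonicity statements, a concavity statement for the base case $k=1$, and the invariant $p^{(k)}_{\rm SPO}>q^{(k)}_{\rm SPO}$. Parts (ii) and (iii) have separate inductions. This account rests on the main text of the arXiv version; we have not examined its appendix, where the inequality is proved.

Our argument needs the monotonicity of only one map. Lemma C.1 assumes no ordering of $p$ and $q$ and is strict even when $p=q$, so the invariant and the separate base case both disappear. The comparison principle for increasing recursions that we use in Appendix C.3 is standard.

**Other analyses of GRPO.** Mroueh (2025) also studies a scalar recursion for the success probability of GRPO. That recursion comes from a KL-regularized objective with binary rewards and differs from (3).

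## C. Missing Proofs

Appendix C.1 only rederives the known update rules. The proof of Theorem 3.1 is contained in Appendices C.2 and C.3.

### C.1. Stylized model

The parameters move by $\eta\,\mathbb E\big[\frac14\sum_{i=1}^2A_i\nabla_\theta\log\pi_\theta(\mathbf y_i)\big]$. Here $A_i$ is the standardized reward, and the factor $\frac14$ averages over two responses and two steps. If the two rewards differ, the better response has $A_i=1$ and the worse has $A_i=-1$. Otherwise both advantages vanish.

Let $u=-\log\omega(p)$ and $v=-\log\omega(q)$. The score $S=\nabla_{(u,v)}\log\pi$ equals $(-p,0)$, $(1-p,-q)$ and $(1-p,1-q)$ on the responses $(1,1)$, $(2,1)$ and $(2,2)$, respectively. Each of $u,v$ is the difference of two softmax parameters that move by opposite amounts, which gives a factor of 2. The two orders in which a pair can be sampled give another. Hence $(u,v)$ moves by $\eta\sum\pi(\mathbf y)\pi(\mathbf y')\big(S(\mathbf y)-S(\mathbf y')\big)$, summed over the pairs in which $\mathbf y$ has the higher reward.

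| $\mathbf y$ | $\mathbf y'$ | $\pi(\mathbf y)\pi(\mathbf y')$ | $S(\mathbf y)-S(\mathbf y')$ |
|---|---|---|---|
| $(2,2)$ | $(1,1)$ | $pq(1-p)$ | $(1,\,1-q)$ |
| $(2,2)$ | $(2,1)$ | $p^2q(1-q)$ | $(0,\,1)$ |
| $(2,1)$ | $(1,1)$ | $p(1-p)(1-q)$ | $(1,\,-q)$ |

GRPO uses the first two rows, whose weighted sum is $\big(pq(1-p),\,pq(1-q)\big)$. SPO uses all three, whose weighted sum is $\big(p(1-p),\,p^2q(1-q)\big)$. These give (2) and (1).

### C.2. Technical lemma

**Lemma C.1.** *Let $\eta\in(0,1]$, $p\in(0,1)$ and $q\in[\frac12,1)$, and let $(p^+,q^+)$ be given by (1). Then $\mathrm{HM}(p^+,q^+)>T(\mathrm{HM}(p,q))$.*

*Proof.* Write $h=\mathrm{HM}(p,q)$, $a=\omega(p)$, $b=\omega(q)$, and

$$
\alpha=p(1-p),\qquad \beta=p^2q(1-q),\qquad \gamma=h^2(1-h).
$$

By (1), (3) and (4), the claim is equivalent to

$$
a\,e^{-\eta(\alpha-\gamma)}+b\,e^{-\eta(\beta-\gamma)}<a+b. \tag{5}
$$

Since $a+b=2(1-h)/h$, the first-order gain in (5) is

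$$
D:=a(\alpha-\gamma)+b(\beta-\gamma)=(1-p)^2+p^2(1-q)^2-2h(1-h)^2 .
$$

First, we bound $D$ below by two squares. Put $n=(1-p)(1-q)$, $d=p-q$ and $w=2n-d$. Then

$$
\begin{aligned}
(1-p)^2+p^2(1-q)^2&=n(n-d)+q(1-p)^2+p(1-q)^2,\\
q(1-p)^2+p(1-q)^2&=(p+q)(1-h)^2+\tfrac12hd^2,\\
p+q&=2h+d^2/(p+q).
\end{aligned}
$$

The first identity holds because $n-d=(1-p)-p(1-q)$. The other two follow from $h(p+q)=2pq$ and $d^2=(p+q)^2-4pq$; both sides of the second equal $(p+q)(1+pq)-4pq$. Combining them with $4n(n-d)=w^2-d^2$ and $p+q<2$ gives

$$
4D=w^2+\Big(2h-1+\frac{4(1-h)^2}{p+q}\Big)d^2\ \ge\ w^2+\big(h^2+(1-h)^2\big)d^2\ \ge\ w^2+\tfrac12d^2. \tag{6}
$$

In particular $D>0$, because $w+d=2n>0$.

Next, we bound $(\alpha-\beta)^2$ above by the same two squares. We have

$$
\frac{\alpha-\beta}{p}=1-p-pq+pq^2=\frac{1+q}{2}\,w+\frac{1-q}{2}\,d,
$$

which is a convex combination of $w$ and $d$. Convexity of the square and (6) yield

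$$
(\alpha-\beta)^2\le p^2\Big(\frac{1+q}{2}\,w^2+\frac{1-q}{2}\,d^2\Big)\le p^2\big(w^2+\tfrac12d^2\big)\le4p^2D. \tag{7}
$$

Finally, let $\lambda=1+\eta(\alpha-\gamma)$ and $\mu=1+\eta(\beta-\gamma)$. Both are positive because $\eta\gamma<1$. By $e^x\ge1+x$, the left side of (5) is at most $a/\lambda+b/\mu$. Equation (7) gives $(\alpha-\gamma)(\beta-\gamma)\ge-\frac14(\alpha-\beta)^2\ge-p^2D$, and $q\ge\frac12$ gives $a+b\le a+1=1/p$. Therefore

$$
\lambda\mu\Big(a+b-\frac a\lambda-\frac b\mu\Big)=\eta D+\eta^2(a+b)(\alpha-\gamma)(\beta-\gamma)\ \ge\ \eta D\,(1-\eta p)>0,
$$

which proves (5). □

### C.3. Proof of Theorem 3.1

Write $(p_k,q_k)$ for the SPO iterates and set $h_k=\mathrm{HM}(p_k,q_k)$. The GRPO iterates are $(z_k,z_k)$, where $z_{k+1}=T(z_k)$. The map $T$ is increasing, because $\omega$ is decreasing and

$$
\frac{d}{dz}\log\omega(T(z))=-\frac1{z(1-z)}+\eta z(3z-2)\le-4+1<0 .
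$$

Since $p(1-p)>p^2(1-p)$ on $(0,1)$, we have $p_{k+1}>T(p_k)$. Since $q_k\ge\frac12$ by Remark 2.1, Lemma C.1 gives $h_{k+1}>T(h_k)$.

Let $(x_k)$ be either $(p_k)$ or $(h_k)$. Then $x_0=z_0=\frac12$, and $x_k\ge z_k$ implies

$$
x_{k+1}>T(x_k)\ge T(z_k)=z_{k+1}.
$$

By induction, $p_k>z_k$ and $h_k>z_k$ for all $k\ge1$. The first inequality is (ii). The second gives $p_kq_k\ge h_k^2>z_k^2$, which is (iii).

For (i), the sequence $z_k$ increases and the continuous map $T$ has no fixed point in $(0,1)$, so $z_k\to1$. Both $p_k$ and $q_k$ are at least $p_kq_k\ge z_k^2$, so they converge to $1$ as well. □
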